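# A Short Proof of the Sparsity Thresholds for Split Dictionaries

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kuppinger, Durisi, and Bölcskei showed that the classical coherence threshold for sparse recovery can be raised when the dictionary is split into two parts of smaller coherence. We give a short, self-contained proof of their basis pursuit threshold and of their spark bound, with the same constants and for the full range of parameters. The argument counts the entries needed to collect half of the $\ell_1$-norm of a null vector, or all of it. Both counts are bounded in terms of a single ratio, and the basis pursuit threshold then comes from one application of the arithmetic-geometric mean inequality. The same argument shows that this threshold applies to orthogonal matching pursuit.

## I. INTRODUCTION

Let $\mathbf{D}=[\mathbf{d}_1\ldots\mathbf{d}_N]\in\mathbb{C}^{M\times N}$ be a *dictionary*, i.e., a matrix whose columns have unit $\ell_2$-norm. To recover a sparse coefficient vector from an observation $\mathbf{y}$, one may solve the combinatorial problem

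(P0)  minimize $\|\mathbf{x}\|_0$ subject to $\mathbf{D}\mathbf{x}=\mathbf{y}$

in which $\|\mathbf{x}\|_0$ counts the nonzero entries of $\mathbf{x}$, or its convex counterpart, *basis pursuit* [2],

(P1)  minimize $\|\mathbf{x}\|_1$ subject to $\mathbf{D}\mathbf{x}=\mathbf{y}$.

A *sparsity threshold* is a bound on $\|\mathbf{x}\|_0$ below which recovery is guaranteed. The classical threshold involves only the *coherence* $d=\max_{i\neq j}|\mathbf{d}_i^H\mathbf{d}_j|$.

Kuppinger, Durisi, and Bölcskei [1] studied the class $\mathcal{D}(d,a,b)$ of dictionaries $\mathbf{D}=[\mathbf{A}\ \mathbf{B}]$ of coherence $d$ whose parts $\mathbf{A}$ and $\mathbf{B}$ have coherences $a\le b$. They obtained improved thresholds for both (P0) and (P1), by two different methods. We assume throughout that $d>0$, since otherwise $\mathbf{D}$ is injective. Note that $b\le d\le 1$.

*Contributions:* We derive both theorems of [1] from one well-known entrywise bound on null vectors. The main simplification concerns (P1). The proofs we are aware of first fix how many of the relevant indices belong to each sub-dictionary, and then search for the worst such allocation. We order the two sub-dictionaries by the $\ell_1$-mass that a null vector places on them. The allocation then drops out in a single inequality, and the arithmetic-geometric mean (AM-GM) inequality gives the threshold in closed form. No eigenvalue estimate, inverse Gram matrix, linear programming duality, or differentiation is needed. The thresholds themselves are not new, and our proofs of the two theorems use no result from the literature.

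*Notation:* Vectors and matrices are set in boldface, and the superscripts $H$ and $\dagger$ indicate the conjugate transpose and the pseudo-inverse. An index set $\mathcal{S}\subseteq\{1,\ldots,N\}$ has cardinality $|\mathcal{S}|$ and complement $\mathcal{S}^c$. Keeping only the entries of $\mathbf{v}$, or the columns of $\mathbf{D}$, indexed by $\mathcal{S}$ gives $\mathbf{v}_\mathcal{S}$ and $\mathbf{D}_\mathcal{S}$. The sets $\mathcal{A}$ and $\mathcal{B}=\mathcal{A}^c$ index the columns of $\mathbf{D}$ that form $\mathbf{A}$ and $\mathbf{B}$.

## II. PREVIOUS RESULTS

We recall the standard recovery criteria and describe how the thresholds of [1] have been proved so far.

The smallest value of $\|\mathbf{v}\|_0$ over nonzero null vectors of $\mathbf{D}$ is called $\mathrm{spark}(\mathbf{D})$; it is infinite if there are none. Two representations of $\mathbf{y}$ differ by a null vector, so $\mathrm{spark}(\mathbf{D})/2$ is a threshold for (P0) [4], [5]. Problem (P1) recovers every vector supported on $\mathcal{S}$ if all nonzero null vectors satisfy [3], [5], [7]

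$$\|\mathbf{v}_\mathcal{S}\|_1<\|\mathbf{v}_{\mathcal{S}^c}\|_1. \tag{1}$$

Orthogonal matching pursuit (OMP) recovers every vector supported on $\mathcal{S}$ if $\mathbf{D}_\mathcal{S}$ has full column rank and [6, Th. 3.1]

$$\|\mathbf{D}_\mathcal{S}^\dagger\mathbf{d}_j\|_1<1\quad\text{for all } j\notin\mathcal{S}. \tag{2}$$

For a general dictionary, all three criteria lead to the threshold $(1+1/d)/2$ [4]–[6]. For a pair of orthonormal bases (ONBs), Elad and Bruckstein [7] obtained $1/d$ for (P0) and $(\sqrt2-1/2)/d$ for (P1). Feuer and Nemirovski [8] showed the latter to be tight.

The spark bound in [1] is deduced from an uncertainty relation, which is proved with Geršgorin's theorem. The journal version [9] and its sequel [10] obtain this relation from $\ell_1$-estimates instead; see also [11]. Such estimates were used to bound the spark of unions of ONBs in [5, Lem. 3].

The proof of the (P1) threshold in [1, App. D] extends an argument of [8], and is the closest to ours. It bounds the share of $\|\mathbf{v}\|_1$ held by the $L$ largest entries by a function $h(n,\gamma,L)$. Here $n$ counts the large entries in one sub-dictionary, and $\gamma$ measures the remaining mass there. One then shows that $h$ is monotone in $\gamma$ and concave in $n$, locates the stationary point, compares it with the boundary, and solves the resulting inequality for $L$.

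In [9, Th. 3, Cor. 4], the same threshold is obtained for both (P1) and OMP. The route is a recovery condition on the numbers of nonzero entries in the two parts, followed by the elimination of these two numbers. That condition generalizes [6, Cor. 3.8]. In [6], and in the later extension [12], conditions of this kind are derived from (2) by a Neumann series for the inverse Gram matrix.

## III. THE TWO THRESHOLDS BY COUNTING

Our starting point is the following bound. For null vectors it appears in [1, Eqs. (24), (26)]. We state it under a weaker hypothesis, which costs nothing and will cover OMP.

*Lemma 1:* Suppose that, for $i\ne j$, the quantity $|\mathbf{d}_i^H\mathbf{d}_j|$ is at most $a$ if $i,j\in\mathcal{A}$, at most $b$ if $i,j\in\mathcal{B}$, and at most $d$ otherwise. Let $\mathbf{v}\in\mathbb{C}^N$ and $\mathcal{S}$ satisfy

$$\mathbf{D}_\mathcal{S}^H\mathbf{D}\mathbf{v}=\mathbf{0} \tag{3}$$

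as is the case for every null vector. Set $s=\|\mathbf{v}_\mathcal{A}\|_1$, $t=\|\mathbf{v}_\mathcal{B}\|_1$, and

$$\alpha=\frac{as+dt}{1+a},\qquad \beta=\frac{ds+bt}{1+b}. \tag{4}$$

Then $|v_i|\le\alpha$ for $i\in\mathcal{S}\cap\mathcal{A}$, and $|v_i|\le\beta$ for $i\in\mathcal{S}\cap\mathcal{B}$.

*Proof:* See Appendix A. ∎

Since $a$ and $b$ enter only as upper bounds, we are free to increase them. Replacing both by $d$ gives the classical estimate

$$|v_i|\le\frac{d}{1+d}\,\|\mathbf{v}\|_1,\qquad i\in\mathcal{S}. \tag{5}$$

By Lemma 1, a nonzero null vector needs at least $s/\alpha$ nonzero entries in $\mathcal{A}$ and at least $t/\beta$ in $\mathcal{B}$. This count gives the first theorem, in which $f$ is the function that maps $t/\beta$ to $s/\alpha$.

*Theorem 1 ([1, Th. 1]):* Define

$$f(x)=\frac{(1+a)(1+b-bx)}{(d^2-ab)x+a(1+b)}$$

and

$$x_b=\frac{1+b}{b+d^2},\qquad x_s=\frac{d\sqrt{(1+a)(1+b)}-a(1+b)}{d^2-ab}$$

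with the convention $x_s=1/d$ for $a=b=d$. Let $\hat x=\min\{x_b,x_s\}$. Then every $\mathbf{D}\in\mathcal{D}(d,a,b)$ satisfies

$$\mathrm{spark}(\mathbf{D})\ge\hat x+f(\hat x). \tag{6}$$

*Proof:* See Appendix B. ∎

Half of the right-hand side of (6) is therefore a threshold for (P0). To state the result for (P1), let $\delta=1+b$ and $\epsilon=2\sqrt{2d(d+b)}$, and put

$$T_1=\frac{\delta[\epsilon-(d+3b)]}{2(d^2-b^2)},\qquad T_2=\frac{1+2d^2+3b-d\delta}{2(d^2+b)}$$

$$\kappa=\frac{\delta\sqrt{2d(b+3d+\epsilon)}-2d-2b(\delta+d)}{2(d^2-b^2)}$$

where $T_1$ and $\kappa$ are defined only for $b<d$. The threshold is

$$T=\begin{cases}T_1,&\text{if } b<d \text{ and } \kappa>1,\\ T_2,&\text{otherwise.}\end{cases} \tag{7}$$

*Theorem 2 ([1, Th. 2]):* Let $\mathbf{D}\in\mathcal{D}(d,a,b)$ and $\mathbf{y}=\mathbf{D}\mathbf{x}$ with $\|\mathbf{x}\|_0<T$. Then $\mathbf{x}$ is the only solution of (P1), and also the only solution of (P0).

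The theorem is a direct consequence of the following statement.

*Proposition 1:* Let $\mathbf{D}\in\mathcal{D}(d,a,b)$, and let $\mathbf{v}\ne\mathbf{0}$ and $\mathcal{S}$ satisfy (3). If $\|\mathbf{v}_\mathcal{S}\|_1\ge\|\mathbf{v}\|_1/2$, then $|\mathcal{S}|\ge T$.

*Proof of Proposition 1 and Theorem 2:* See Appendix C. ∎

The idea is as follows. Raise $a$ to $b$ and label the two parts so that $s\le t$. Then $\alpha\ge\beta$: the lighter part is the one that may have the larger entries. As in the greedy rule for the fractional knapsack problem, the cheapest way to collect the mass $(s+t)/2$ is to take all of the lighter part, and the missing $(t-s)/2$ from the heavier part. Hence

$$|\mathcal{S}|\ge\frac{s}{\alpha}+\frac{t-s}{2\beta}. \tag{8}$$

For two ONBs we have $\alpha=dt$ and $\beta=ds$, so (8) gives the Elad–Bruckstein threshold in one line:

$$|\mathcal{S}|\ge\frac1d\left(\frac st+\frac{t}{2s}-\frac12\right)\ge\frac{\sqrt2-1/2}{d}.$$

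The same computation yields $T_1$ for all $b<d$.

The second case in (7) needs no optimization at all. There, $T_2$ either equals the classical threshold or admits at most one nonzero entry, as was remarked after [9, Cor. 4]. We verify this directly and use it to settle that case with (5) alone.

Because Proposition 1 assumes only (3), it also gives the OMP guarantee of [9]. This is the one place where we rely on a cited result, namely criterion (2).

*Corollary 1 ([9, Cor. 4]):* Under the hypotheses of Theorem 2, OMP recovers $\mathbf{x}$.

*Proof:* See Appendix D. ∎

## APPENDIX A
## PROOF OF LEMMA 1

For $i\in\mathcal{S}$, condition (3) reads $v_i=-\sum_{j\ne i}(\mathbf{d}_i^H\mathbf{d}_j)v_j$. If $i\in\mathcal{A}$, the triangle inequality gives

$$|v_i|\le a(s-|v_i|)+dt$$

that is, $|v_i|\le\alpha$. The case $i\in\mathcal{B}$ is symmetric.

## APPENDIX B
## PROOF OF THEOREM 1

Let $\mathbf{v}$ be a nonzero null vector, and apply Lemma 1 with $\mathcal{S}=\{1,\ldots,N\}$. Write $g(x)=x+f(x)$. Since $1+b-bx_b=d^2x_b$, we have $f(x_b)=1$.

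If $a=b=d$, then $\hat x=x_b=1/d$. Summing (5) over the support of $\mathbf{v}$ gives $\|\mathbf{v}\|_0\ge1+1/d=g(\hat x)$.

Otherwise $d^2>ab$. In terms of the denominator $u=(d^2-ab)x+a(1+b)$ of $f$, we have

$$(d^2-ab)\,g(x)=u+\frac{d^2(1+a)(1+b)}{u}-a-b-2ab.$$

For $u>0$, this expression decreases up to $u=d\sqrt{(1+a)(1+b)}$, which corresponds to $x=x_s$, and increases afterwards. Therefore

$$g(x)\ge g(\hat x)\quad\text{whenever } u>0 \text{ and } x\le x_b. \tag{9}$$

We have $\beta>0$, because $\beta=0$ would force $s=0$ by (4) and $t=0$ by Lemma 1. Likewise, $\alpha>0$. Now take $x=t/\beta$. By (4),

$$1+b-bx=\frac{ds}{\beta},\qquad u=\frac{d(1+a)\alpha}{\beta}>0 \tag{10}$$

so that $f(x)=s/\alpha$. Lemma 1 thus gives

$$\|\mathbf{v}_\mathcal{A}\|_0\ge f(x),\qquad\|\mathbf{v}_\mathcal{B}\|_0\ge x.$$

If $x\le x_b$, the claim follows from (9). If $x>x_b$, it suffices to show that $\|\mathbf{v}\|_0\ge1+x_b$, since $1+x_b=g(x_b)\ge g(\hat x)$ by (9). For $s>0$, this holds because $\|\mathbf{v}_\mathcal{A}\|_0\ge1$. For $s=0$, (10) gives $b>0$ and $x=1+1/b$, and $1/b\ge x_b$ because $b\le d$.

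## APPENDIX C
## PROOF OF PROPOSITION 1 AND THEOREM 2

Let $\mathbf{v}$ and $\mathcal{S}$ be as in Proposition 1.

*The first case in (7):* We use only that $b<d$. Apply Lemma 1 with $a$ replaced by $b$. The two sub-dictionaries now play symmetric roles, so we may assume $s\le t$. Solving (4) gives

$$s=\frac{\delta(d\beta-b\alpha)}{d^2-b^2},\qquad t-s=\frac{\delta(\alpha-\beta)}{d-b}. \tag{11}$$

In particular, $\alpha\ge\beta$. Moreover $\beta>0$, since $\beta=0$ would force $s=0$ and then, by Lemma 1, $\mathbf{v}_\mathcal{S}=\mathbf{0}$.

Let $p=\|\mathbf{v}_{\mathcal{S}\cap\mathcal{A}}\|_1\le s$. By hypothesis, $\|\mathbf{v}_{\mathcal{S}\cap\mathcal{B}}\|_1\ge(s+t)/2-p$. Lemma 1 therefore yields

$$|\mathcal{S}|\ge\frac p\alpha+\frac{(s+t)/2-p}{\beta}\ge\frac s\alpha+\frac{t-s}{2\beta}$$

where the last step holds because the middle expression is nonincreasing in $p$. This is (8). Substituting (11), we get

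$$|\mathcal{S}|\ge\frac{\delta}{2(d^2-b^2)}\left[2d\,\frac\beta\alpha+(d+b)\frac\alpha\beta-(d+3b)\right].$$

By the AM-GM inequality, the first two terms in the bracket add up to at least $2\sqrt{2d(d+b)}=\epsilon$. Hence $|\mathcal{S}|\ge T_1$.

*The second case in (7):* Summing (5) over $\mathcal{S}$ gives $|\mathcal{S}|\ge(1+1/d)/2$. This bound equals $T_2$ if $b=d$ or $d=1$.

There remains the case $b<d<1$ with $\kappa\le1$. Here the same bound gives $|\mathcal{S}|>1$, hence $|\mathcal{S}|\ge2$, so we need only check that $T_2\le2$. From $2d(b+3d+\epsilon)=(2d+\epsilon/2)^2$ and $\epsilon/2\ge d+b$, we obtain

$$1\ge\kappa=\frac{\delta(\epsilon/2-2b)}{2(d^2-b^2)}\ge\frac{1+b}{2(d+b)}.$$

Thus $2d+b\ge1$, and

$$T_2=2-\frac{(1+d)(2d+b-1)}{2(d^2+b)}\le2.$$

This proves Proposition 1.

*Recovery:* Let $\mathcal{S}$ now be the support of the vector $\mathbf{x}$ in Theorem 2. As $|\mathcal{S}|<T$, Proposition 1 shows that every nonzero null vector $\mathbf{v}$ satisfies (1). Hence

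$$\|\mathbf{x}+\mathbf{v}\|_1\ge\|\mathbf{x}\|_1-\|\mathbf{v}_\mathcal{S}\|_1+\|\mathbf{v}_{\mathcal{S}^c}\|_1>\|\mathbf{x}\|_1$$

and $\mathbf{x}$ is the only solution of (P1). The same conclusion applies to any representation $\mathbf{x}'$ of $\mathbf{y}$ with $\|\mathbf{x}'\|_0\le\|\mathbf{x}\|_0$. Thus $\mathbf{x}'=\mathbf{x}$, which is the claim for (P0).

## APPENDIX D
## PROOF OF COROLLARY 1

Let $\mathcal{S}$ be the support of $\mathbf{x}$, so that $|\mathcal{S}|<T$. By Proposition 1, no nonzero null vector is supported on $\mathcal{S}$, and $\mathbf{D}_\mathcal{S}$ has full column rank.

Given $j\notin\mathcal{S}$, define $\mathbf{v}$ by $\mathbf{v}_\mathcal{S}=\mathbf{D}_\mathcal{S}^\dagger\mathbf{d}_j$ and $v_j=-1$, with all other entries zero. Then $\mathbf{D}\mathbf{v}=\mathbf{D}_\mathcal{S}\mathbf{D}_\mathcal{S}^\dagger\mathbf{d}_j-\mathbf{d}_j$ is orthogonal to the columns of $\mathbf{D}_\mathcal{S}$, so (3) holds. Proposition 1 gives

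$$\|\mathbf{D}_\mathcal{S}^\dagger\mathbf{d}_j\|_1=\|\mathbf{v}_\mathcal{S}\|_1<\|\mathbf{v}_{\mathcal{S}^c}\|_1=1$$

which is (2).
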